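\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb{R}}
\def\Relu{\mathrm{ReLU}}

\begin{document}

\centerline{\bf\Large Free Knot Splines and (Deep) ReLU Networks: a Short Proof}
\vspace{0.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{0.6cm}

\begin{abstract}
\noindent
Daubechies, DeVore, Foucart, Hanin, and Petrova proved that every linear spline on $[0,1]$ with $n$
free knots is the output of a ReLU network of any prescribed width $W\ge 4$ with $O(n+W^2)$
parameters. This note gives a short proof of their theorem, with their exact depth. It rests on one
observation: a convex polygonal line is the upper envelope of two polygonal lines, one following its
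even sides and the other its odd sides. A single construction covers all widths, including
$W=2,3$. It places at least $\lfloor W^2/4\rfloor$ knots in each pair of layers, where the original
places about $W^2/6$.

\medskip
\noindent{\bf AMS subject classification:} 41A15, 41A46, 68T07\\
\noindent{\bf Key Words:} ReLU networks, free knot linear splines, convexity, expressiveness
\end{abstract}

\section{Introduction}

A ReLU network with one input and one output computes a continuous piecewise linear (CPwL)
function. The set $\Upsilon^{W,L}$ of outputs of networks of width $W$ and depth $L$ therefore has
a classical competitor, the set $\Sigma_n$ of CPwL functions with at most $n$ breakpoints in
$(0,1)$. The first set depends on about $W^2L$ parameters and the second on $2n+2$. Does the first
contain the second as soon as $W^2L$ is a large enough multiple of $n$? Daubechies, DeVore, Foucart,
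Hanin, and Petrova \cite[Theorem 3.1]{DDFHP} showed that it does, for $W\ge4$ and $L\ge2$. Every
error bound for free knot linear splines thus carries over to ReLU networks.

Since there are only $WL$ nodes, a typical node has to create on the order of $W$ breakpoints. The
usual plan is to cut the breakpoints into groups and to let one node work in many groups at once.
The difficulty is to control that node between the groups. In \cite{DDFHP} this is done with a
special basis of hat functions, partitioned into well separated families, and the widths
$4\le W\le 7$ receive a separate argument. That construction is refined in \cite{OSB}. Shen, Yang,
and Zhang \cite[Lemma 2.2]{SYZ} put first-layer knots at the two ends of each group and fit the data
inductively, but do not prescribe the output between the groups. Further exact representations are
given by He \cite{He} and by Hong and Kratsios \cite{HK}; the latter already reach about $W^2/4$
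breakpoints with two layers.

The simplest earlier proof that we know, and the closest to ours, is due to Nagler
\cite[Proposition 4.1 and \S4.2]{N}. His statement has larger constants, but it also bounds the
weights, which we do not attempt. He builds functions that cross zero at one breakpoint of each
group with a prescribed slope, and brings them back to zero with a third first-layer knot per group.
He then compares the slope jumps of their rectifications with those of the target, to conclude that
the remainder breaks only at first-layer knots.

We keep from these works the grouping of the breakpoints, the splitting of coefficients by sign, and
the use of one node per layer to store a running sum. The central step is replaced by
Lemma~\ref{L:max}, which writes a convex spline exactly as $\max\{u,v\}$ with $u$ and $v$ read off
the first layer. Its proof uses only that an inequality between affine functions passes from the
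ends of an interval to its interior. There is no return to zero between groups, no slope jump of a
rectified function to compute, and no remainder to analyze. We also need neither a channel that
copies the input nor a separate treatment of small widths.

Two other ingredients are borrowed. Writing convex functions as maxima of affine ones is standard
for ReLU networks, see \cite{ABMM,H}. Passing on the most recent function $(x-t)_+$ in place of $x$
is the device used for width two by Park, Yun, Lee, and Shin \cite[Lemma 14]{PYLS}. No result from
the literature is assumed below.

\section{Preliminaries and notation}

As in \cite{DDFHP}, splines and network outputs are compared as functions on $[0,1]$. We write
$y_+:=\max\{y,0\}$, and $\Relu$ applies this map to each coordinate of a vector.

\begin{definition}
The set $\Upsilon^{W,L}$ consists of the functions
$$
A^{(L)}\circ\Relu\circ A^{(L-1)}\circ\cdots\circ\Relu\circ A^{(0)},
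$$
where $A^{(0)}:\R\to\R^W$, $A^{(1)},\dots,A^{(L-1)}:\R^W\to\R^W$, and $A^{(L)}:\R^W\to\R$ are
affine. The $W$ functions of $x$ obtained after the $\ell$-th application of $\Relu$ are the nodes
of layer $\ell$. Layer $0$ has the single node $x$.
\end{definition}

Counting the coefficients of the affine maps gives the number of parameters
\begin{equation}
\label{count}
n(W,L)=W(W+1)L-(W-1)^2+2 .
\end{equation}
We call $h_t(x):=(x-t)_+$ the {\em hinge} at $t$. A CPwL function $S$ whose breakpoints are among
$0<x_1<\dots<x_n<1$ has the familiar expansion
\begin{equation}
\label{hinge}
S(x)=S(0)+S'(0+)\,x+\sum_{k=1}^n c_kh_{x_k}(x),\qquad c_k\in\R .
\end{equation}
One node turns a hinge into any hinge further to the right, since
\begin{equation}
\label{shift}
h_t=\big(h_s-(t-s)\big)_+,\qquad s\le t .
\end{equation}

\section{ReLU networks of every width $W\ge2$ contain the free knot splines}

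Here is the theorem to be proved. Let $q:=\lfloor\frac{W-2}{6}\rfloor$ for $W\ge8$ and $q:=2$ for
$4\le W\le7$.

\begin{theorem}[{\cite[Theorem 3.1]{DDFHP}}]
\label{T:main}
Let $W\ge4$, $n\ge1$, and $L:=2\big\lceil\frac{n}{q(W-2)}\big\rceil$. Then
$\Sigma_n\subset\Upsilon^{W,L}$. If $n\ge q(W-2)$, then $n(W,L)\le Cn$ with an absolute constant
$C$. If $n<q(W-2)$, then $L=2$ and $n(W,L)=W^2+4W+1$.
\end{theorem}

We obtain it from a stronger statement that has no cases.

\begin{theorem}
\label{T:strong}
For all integers $p,K\ge1$, we have $\Sigma_{Kp(p+1)}\subset\Upsilon^{2p,2K}$.
\end{theorem}

The observation about convex splines is in \S\ref{S:max}, and the network is built in
\S\ref{S:proof}.

\subsection{Even and odd sides of a convex spline}
\label{S:max}

Given points $0<a_1<b_1<a_2<\dots<a_p<b_p=1$, let $V$ be the span of the constant $1$ and the $2p-1$
hinges at $a_1,b_1,a_2,\dots,a_p$. By \eqref{hinge}, $V$ contains every CPwL function that breaks
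only at these points and is constant on $[0,a_1]$.

\begin{lemma}
\label{L:max}
If $T=\sum_{j=1}^pc_jh_{t_j}$ with $c_j\ge0$ and $t_j\in[a_j,b_j]$, then $T=\max\{u,v\}$ for some
$u,v\in V$.
\end{lemma}

\noindent{\bf Proof:}
Put $a_0=t_0:=0$ and $b_{p+1}=t_{p+1}:=1$. The sides of $T$ are the affine functions
$\ell_j(x):=\sum_{i=1}^jc_i(x-t_i)$, $j=0,\dots,p$, where $\ell_0=0$. As the $c_i$ are nonnegative,
$$
\ell_j\le T\ \text{ on }[0,1],\qquad\quad \ell_j=T\ \text{ on }[t_j,t_{j+1}]\subset[a_j,b_{j+1}].
$$
On $[a_j,b_{j+1}]$, set $u:=\ell_j$ if $j$ is even and $v:=\ell_j$ if $j$ is odd. Join consecutive
pieces of $u$ by line segments, do the same for $v$, and continue $v$ as a constant on $[0,a_1]$;
see Figure~\ref{F:max}. Then $u,v\in V$, and at each point one of them equals $T$.

It remains to see that $u,v\le T$ on the added pieces. Each joining segment lies over an interval
$[b_j,a_{j+1}]\subset[t_j,t_{j+1}]$, where $T$ is affine. It is at most $T$ at both ends, hence
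throughout. On $[0,a_1]$ we have $v=\ell_1(a_1)\le0=T$.
\hfill$\Box$

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=.5cm]
\fill[black!7] (3.5,-1.5) rectangle (4.5,8.3);
\fill[black!7] (7.5,-1.5) rectangle (8.5,8.3);
\draw[black!25,line width=4pt] (0,0)--(2,0)--(6,2)--(10,6)--(11.5,8.25);
\draw[blue,thick] (0,0)--(3.5,0)--(4.5,.5)--(11.5,7.5) node[right]{$u$};
\draw[red,thick,dashed] (0,-.75)--(.5,-.75)--(7.5,2.75)--(8.5,3.75)--(11.5,8.25)
  node[right]{$v$};
\node at (5.8,3) {$T$};
\draw (0,-1.5)--(11.5,-1.5);
\foreach \pos/\lab in {0/0,0.5/a_1,2/t_1,3.5/b_1,4.5/a_2,6/t_2,7.5/b_2,8.5/a_3,10/t_3,11.5/1}
  {\draw (\pos,-1.35)--(\pos,-1.65); \node[anchor=base] at (\pos,-2.5) {$\lab$};}
\end{tikzpicture}
\caption{The case $p=3$. The function $u$ (solid) follows the sides $\ell_0,\ell_2$ of $T$ (thick
gray), and $v$ (dashed) follows $\ell_1,\ell_3$. The joining segments lie in the shaded strips.}
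\label{F:max}
\end{figure}

The space $V$ does not depend on the $t_j$ or the $c_j$. One layer of hinges can therefore serve
many functions $T$, and each of them costs one node in the next layer, because
$\max\{u,v\}=v+(u-v)_+$.

\subsection{Proofs of Theorems \ref{T:strong} and \ref{T:main}}
\label{S:proof}

Fix $p\ge1$ and let $N:=p(p+1)$. We say that a pair of functions is {\em available at depth $L$} if
both are affine functions of the nodes of layer $L$ of one network of width $2p$.

\begin{lemma}
\label{L:step}
Let $0\le s<x_1<\dots<x_N<1$, and let $R$ be a linear combination of $h_{x_1},\dots,h_{x_N}$. If
$(h_s,F)$ is available at depth $L$, then $(h_{x_N},F+R)$ is available at depth $L+2$.
\end{lemma}

\noindent{\bf Proof:}
Write $x_1,\dots,x_N$, row by row, in an array with $p$ rows and $p+1$ columns. Let $a_j$ and $b_j$
be the first and last entries of row $j$, except that $b_p:=1$, and let $V$ be as in \S\ref{S:max}.
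The hinges from the two outer columns belong to $V$, apart from $h_{x_N}$. Each of the $p-1$ inner
columns has one entry in each $[a_j,b_j]$. Splitting every coefficient as $c=c_+-(-c)_+$, we see that
such a column contributes to $R$ a difference of two functions covered by Lemma~\ref{L:max}. Each of
these has the form $v+(u-v)_+$ with $u,v\in V$, and so
\begin{equation}
\label{R}
R=g_0+\gamma\,h_{x_N}+\sum_{i=1}^{2p-2}\pm(g_i)_+,\qquad g_0,\dots,g_{2p-2}\in V,\quad\gamma\in\R.
\end{equation}
Choose a constant $M$ such that $F+M$ and $F+g_0+M$ are nonnegative on $[0,1]$, and append two
layers of $2p$ nodes each:
$$
\begin{array}{lll}
\text{layer }L+1:\quad & h_{a_1},\ h_{b_1},\ h_{a_2},\ \dots,\ h_{a_p}, & F+M;\\[3pt]
\text{layer }L+2: & h_{x_N},\ (g_1)_+,\ \dots,\ (g_{2p-2})_+,\quad & F+g_0+M.
\end{array}
$$
Every listed node is the positive part of an affine function of the preceding layer. For the hinges
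this is \eqref{shift}, applied to $h_s$ and then to $h_{a_1}$. For the other nodes it follows from
$g_i\in V$ and the choice of $M$. By \eqref{R}, both $h_{x_N}$ and $F+R$ are affine functions of
layer $L+2$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T:strong}:}
Expand $S\in\Sigma_{KN}$ as in \eqref{hinge} with exactly $KN$ hinges, allowing zero coefficients.
Since $h_0(x)=x$ on $[0,1]$, the pair $(h_0,\,S(0)+S'(0+)x)$ is available at depth $0$. Apply
Lemma~\ref{L:step} $K$ times, taking the hinges from left to right, $N$ at a time. This makes $S$ an
affine function of layer $2K$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T:main}:}
Let $p:=\lfloor W/2\rfloor$ and $Q:=q(W-2)$. Both $2(W-2)$ and $(W-2)^2/6$ are at most
$W^2/4\le p(p+1)+\frac14$, so the integer $Q$ is at most $p(p+1)$. Theorem~\ref{T:strong} with
$K:=\lceil n/Q\rceil$ gives
$$
\Sigma_n\subset\Sigma_{Kp(p+1)}\subset\Upsilon^{2p,2K}\subset\Upsilon^{W,L},
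$$
where a zero node is added to each layer if $W$ is odd. If $n<Q$, then $L=2$, and \eqref{count}
equals $W^2+4W+1$. If $n\ge Q$, then $L\le4n/Q$. Since $W\ge4$ and $W-2\le6q+5\le11q$, we have
$W(W+1)\le5(W-2)^2\le55Q$, and \eqref{count} gives $n(W,L)\le W(W+1)L\le220\,n$.
\hfill$\Box$

\begin{remark}
The depth supplied by Theorem {\rm\ref{T:strong}} gives a better constant, for every $W\ge2$. With
$p=\lfloor W/2\rfloor$ and $N=p(p+1)$, we have $W(W+1)\le(2p+1)(2p+2)\le6N$. Hence, for $n\ge N$ and
$L=2\lceil n/N\rceil$, we get $\Sigma_n\subset\Upsilon^{W,L}$ with $n(W,L)\le6NL+1\le25\,n$.
\end{remark}

\begin{remark}
In Lemma {\rm\ref{L:max}}, $u-v=(-1)^jc_j(x-t_j)$ on $[a_j,b_j]$. The input of a second-layer node
thus crosses zero downward and upward in turn, whereas in {\rm\cite{N}} it crosses upward in every
group and must be reset in between. This explains why two first-layer knots per group suffice.
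Related alternating patterns are used to memorize finite data sets in {\rm\cite{YSJ}} and to prescribe
the positions of breakpoints in {\rm\cite{PRK}}.
\end{remark}

\end{document}
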